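# Drift Parameter Estimation from Discrete Observations of a Fractional Stochastic Differential Equation Whose Diffusion Coefficient Has Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate $\theta$ in the equation $dX=\theta a(X)\,dt+b(X)\,dB^H$, $H>1/2$, from observations with step $\Delta$ on $[0,T]$, when the coefficients are periodic and $b$ has zeros. For simple zeros and a sufficiently small step, the normalized error of an estimator of Mishura, Ral'chenko, Seleznev and Shevchenko converges to the ratio of a normal and a Cauchy variable. The zeros nevertheless make the problem easier. If $m$ is their largest order, the optimal rate is $\Delta^{m+H-1}T^{-1/2}$, and one crossing of such a zero allows consistent estimation on a fixed interval. We prove local asymptotic mixed normality, identify the information, and construct an efficient estimator.

## Introduction

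Let $B$ be a fractional Brownian motion (fBm) with Hurst parameter $H\in(1/2,1)$, that is, a centered Gaussian process with $B_0=0$ and $\mathsf E(B_t-B_s)^2=|t-s|^{2H}$. The solution of
$$X_t=X_0+\theta\int_0^t a(X_s)\,ds+\int_0^t b(X_s)\,dB_s \tag{1}$$
is observed at the times $t_k=k\Delta$, $0\le k\le n$. We write $T=n\Delta$. The parameter $\theta>0$ is unknown.

Drift estimation for fractional equations has a large literature; see the survey [1]. Likelihood methods are developed in [7, 15], and estimators based on discrete data in [6, 11, 14]. Liu, Nualart and Tindel [9] proved local asymptotic normality with rate $T^{-1/2}$ for continuously observed ergodic equations with additive noise. In these papers the noise does not degenerate, and consistency requires $T\to\infty$.

Mishura, Ral'chenko, Seleznev and Shevchenko [10] treated the fully nonlinear model (1). The simpler of their two estimators is
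$$\hat\theta_n=\frac{\sum_{k<n}(X_{t_{k+1}}-X_{t_k})/b(X_{t_k})}{\Delta\sum_{k<n}a(X_{t_k})/b(X_{t_k})}. \tag{2}$$
For $T\sim1/\Delta$ and coefficients bounded away from zero, they bound its error essentially by $T^{-\min(1-H,\,2H-1)}$. Their last numerical experiment takes $a=2\cos x+3$ and $b=2\sin x+1$, outside the scope of their theorems, and produces erratic estimates. This suggests a question: do zeros of $b$ really make $\theta$ harder to estimate?

We show that they harm the estimator (2) but greatly increase the information in the sample. In that experiment, the error of (2) has exact order $T^{H-1}$ and a limit law without a mean. The optimal error has order $T^{-H-1/2}$, which is smaller even than $n^{-1/2}$. In general the optimal rate is
$$r_n=\Delta^{m+H-1}T^{-1/2},$$
where $m$ is the largest order of a zero. The information is carried by the few observations around each crossing of such a zero, and it depends on where the crossing falls between two sampling times. To our knowledge, these results have no counterpart in the literature on fractional equations.

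For Wiener noise, it is known that a continuously observed square-root diffusion reveals a drift parameter when it hits zero [13]. Information depending on the position of a random time within the grid occurs in the estimation of jumps [2]. Our lower bound uses Gobet's idea of representing the score by a Gaussian divergence [5], here without ellipticity or the Markov property.

Section 1 contains auxiliary results on the crossings and on the information carried by one of them. In Section 2 we find the limit law of (2), construct a new estimator and prove its optimality. Section 3 returns to the example of [10].

## 1 Preliminaries

The integral in (1) is pathwise, $X_0$ is non-random, and $B$ is defined on the whole line. We assume the following.

**(A)** The functions $a,b\in C^\infty(\mathbb R)$ are known and have a common period, and $a>0$.

**(B)** The function $b$ has $p\ge1$ zeros per period, all of finite order, the largest order being $m$. Moreover, $b(X_0)\ne0$.

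**(C)** $\Delta\to0$, and $T$ either is fixed or tends to infinity, with $T=O(\Delta^{-\gamma})$ for some $\gamma\in[0,2H)$.

The design of [10] corresponds to $\gamma=1$. The letters $c,C$ denote positive constants independent of $n$. In all lemmas, the true parameter may be any sequence $\theta_n\to\theta$, and we write $\theta$ for $\theta_n$ in pathwise formulas. Thus all estimates are locally uniform in $\theta$.

### 1.1 Facts from Gaussian analysis

Put
$$\|f\|_H^2=\mathsf E\Big|\int f\,dB\Big|^2=c_H\int|\hat f(\xi)|^2|\xi|^{1-2H}d\xi,\qquad \|g\|_*^2=c_H'\iint\frac{|g(s)-g(t)|^2}{|s-t|^{2H}}\,ds\,dt, \tag{3}$$
where $c_H'$ is chosen so that the two norms are dual under the pairing $\int fg$. Let $\mathcal K\subset L^{1/(1-H)}$ be the completion of $C_c^\infty$ in $\|\cdot\|_*$. The Cameron–Martin space of $B$ consists of the functions $\int_0^\cdot g$, $g\in\mathcal K$, with norm $\|g\|_*$.

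By the fractional Hardy inequality $\int g^2|t|^{1-2H}dt\le C\|g\|_*^2$, multiplications by indicators of intervals are uniformly bounded on $\mathcal K$. Hence $g1_{[-R,R)}\to g$ in $\mathcal K$ as $R\to\infty$.

If $g$ is constant on the cells of a grid of mesh $\lambda$, then $\|g(\cdot+r)-g\|_2^2\le4(1\wedge|r|/\lambda)\|g\|_2^2$. Therefore
$$\|g\|_*^2\le C\lambda^{1-2H}\|g\|_2^2. \tag{4}$$

Write $\partial_g$ for the derivative with respect to $B$ in the direction $\int_0^\cdot g$. Let $g=\sum_i g_i\phi_i$ be a finite sum, with fixed $\phi_i\in\mathcal K$ and bounded Lipschitz functionals $g_i$ of $B$. For bounded Lipschitz $F$, the divergence of $g$ satisfies [12, Section 1.3]
$$\mathsf E\,\partial_gF=\mathsf E[F\operatorname{div}g],\qquad \mathsf E(\operatorname{div}g)^2=\mathsf E\|g\|_*^2+\mathsf E\sum_{i,l}\partial_{\phi_i}g_l\;\partial_{\phi_l}g_i, \tag{5}$$
and $\operatorname{div}(Fg)=F\operatorname{div}g-\partial_gF$.

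### 1.2 Crossing times

The observable process $Z_t=\int_{X_0}^{X_t}dx/a(x)$ solves
$$dZ=\theta\,dt+\sigma(Z)\,dB,\qquad Z_0=0,$$
where the periodic function $\sigma$ is $b/a$ in the new coordinate. Let $z_1<z_2<\dots$ be the positive zeros of $\sigma$, and let $m_j$ be their orders. Put
$$\mu_j=m!/\sigma^{(m)}(z_j)\quad\text{if } m_j=m,\qquad \mu_j=0\quad\text{otherwise}.$$
For $m=1$, $\mu_j$ is the value of $1/b'$ at the corresponding zero of $b$.

Let $\Phi_r$ be the flow of $\sigma$, so that $e^{-C|r|}\le\Phi_r'\le e^{C|r|}$. For any base time $s$, the Doss–Sussmann representation [3] reads
$$Z_t=\Phi_{B_t-B_s}(D_t),\qquad \dot D_t=\theta/\Phi'_{B_t-B_s}(D_t),\qquad D_s=Z_s. \tag{6}$$
It defines $Z$ for every continuous driving path, as a smooth function of $(\theta,Z_s,B)$ in the uniform norm. With $J_t=\partial Z_t/\partial Z_0>0$, we have
$$\partial_\theta Z_t=J_t\int_0^tJ_s^{-1}ds,\qquad \partial_gZ_t=J_t\int_0^tJ_s^{-1}\sigma(Z_s)g(s)\,ds. \tag{7}$$
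Let $\tau_j$ be the hitting time of $z_j$, and put $\nu_t=\#\{j:\tau_j\le t\}$.

**Lemma 1.**

(i) *Almost surely, $Z$ visits each $z_j$ exactly once. The time $\tau_j$ is a $C^1$ function of $(\theta,B)$, its law has no atoms, and*
$$\partial_g\tau_j=-\theta^{-1}(\partial_gZ_t)\big|_{t=\tau_j}. \tag{8}$$

(ii) *All moments of $\nu_{t+1}-\nu_t$ are bounded in $t$. There is a continuous function $v(\theta)>0$ such that $\nu_t/t\to p\,v(\theta)$ in $L^2$ as $t\to\infty$.*

Thus $v(\theta)$ is the mean number of periods traversed per unit time.

*Proof.* (i) The map $\Phi_r$ is increasing and fixes the zeros of $\sigma$. So $Z_t-z_j$ has the sign of $D_t-z_j$. Since $\dot D>0$, there is at most one visit. The implicit function theorem applied to $D_{\tau_j}=z_j$ gives the differentiability and (8).

Suppose that $z_j$ is the first zero never reached. A primitive of $1/|\sigma|$, evaluated along $Z$, eventually exceeds $ct-|B_t|$, which tends to infinity. Hence $Z_t\to z_j$. But by ergodicity, $B$ has oscillation at most $C$ on infinitely many unit intervals. On each of them, the function $D$ based at the left endpoint advances by at least $c$. This is a contradiction.

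Let $g$ be the indicator of a rational interval inside $(\tau_{j-1},\tau_j)$, where $\tau_0=0$. Then $\partial_g\tau_j\ne0$. On each line in the direction $\int_0^\cdot g$, the points where $\tau_j=t$ and $\partial_g\tau_j\neq0$ are isolated. The conditional law of $B$ on such a line is Gaussian, so $\mathsf P(\tau_j=t)=0$.

(ii) By (6), $\nu_{t+1}-\nu_t\le C\exp(C\sup_{0\le s\le1}|B_{t+s}-B_t|)$, which gives the moment bound.

The rest is the classical rotation number argument. Let $\nu_{s,t}$ count the zeros crossed during $[s,t]$ by the solution restarted from $0$ at time $s$. The flow is monotone and commutes with translation by a period, so $|\nu_t-\nu_s-\nu_{s,t}|\le p$. Apply the ergodic theorem to the sequence $\nu_{iR,(i+1)R}$. It shows that all limit points of $\nu_t/t$ lie within $p/R$ of $\mathsf E\nu_R/R$. Hence a non-random limit $pv$ exists, and $|pv-\mathsf E\nu_R/R|\le p/R$.

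Since $\mathsf E\nu_R\to\infty$, we get $v>0$. Along each path, a sufficiently small change of $\theta$ changes $\nu_R$ by at most one, so $v$ is continuous. Finally, $\nu_t$ is monotone in $\theta$, which covers varying parameters $\theta_n$. ∎

### 1.3 Estimates for the solution near a zero

Fix $\eta>0$, sufficiently small in terms of $H,m,\gamma$ and the integer $Q$ chosen in Section 1.5. Put
$$\ell=\Delta^{4\eta},\qquad \varepsilon(r)=\Delta^{-\eta}(r\vee\Delta)^H,\qquad\varepsilon_0=\Delta^{H-\eta},\qquad N_t=\sup_{0\le u<s\le t}\frac{|B_s-B_u|}{\varepsilon(s-u)}.$$
Note that $\varepsilon(\ell)\le\Delta^\eta$. Self-similarity, Fernique's theorem and a union bound over the intervals with endpoints on the grid give
$$\mathsf P(N_{T+1}\ge1)=O(\Delta^q)\quad\text{for every }q. \tag{9}$$

Let $\Omega_n=\{N_{T+1}\le3\}$. Let $E_n$ be the event that some $\tau_j$ lies in $[T-\ell,T+\ell]$. If $T$ is fixed, then $\mathsf P(E_n)\to0$ by Lemma 1. So in both regimes of (C),
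$$\mathsf P(E_n)^{1/2}/T\to0. \tag{10}$$

**Lemma 2.** *For large $n$ and every path in $\Omega_n$, the following hold on $[0,T+1/2]$.*

(a) *We have $\tau_1>3\ell$ and $\tau_{j+1}-\tau_j>3\ell$. If $|t-s|\le\ell$, then $J_t/J_s=1+O(\varepsilon(|t-s|))$.*

(b) *If $|t-\tau_j|\le\ell$ and $\varepsilon=\varepsilon(|t-\tau_j|)$, then $Z_t-z_j=\theta(t-\tau_j)(1+O(\varepsilon))$. If also $m_j=m$, then*
$$Z_t-z_j=\theta(t-\tau_j)+\frac{\theta^m}{\mu_j}\int_{\tau_j}^t(s-\tau_j)^m\,dB_s+O(\varepsilon^2|t-\tau_j|^m). \tag{11}$$

(c) *If $|t-\tau_j|\ge\ell/2$ for all $j$, then $Z_t$ is at distance at least $\theta\ell/4$ from the zeros, and $|\sigma(Z_t)|\ge c\ell^m$.*

(d) *With $\sigma_k=\sigma(Z_{t_k})$, both $Z_{t_{k+1}}-Z_{t_k}$ and $(X_{t_{k+1}}-X_{t_k})/a(X_{t_k})$ are of the form*
$$\theta\Delta+\sigma_k(B_{t_{k+1}}-B_{t_k})+O(|\sigma_k|\varepsilon_0^2+\Delta\varepsilon_0).$$

*Proof.* For $|t-s|\le3\ell$, both $\Phi'$ and $\dot D/\theta$ in (6) are $1+O(\varepsilon(|t-s|))$, and $\Phi''=O(\varepsilon(|t-s|))$. Since $Z$ and $D$ reach a zero simultaneously, this gives (a), (c) and the first part of (b).

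For (11), move the origins to $\tau_j$ and $z_j$, and subtract $B_{\tau_j}$ from $B$. For $r,y=O(\varepsilon)$,
$$\Phi_r(y)=y+ry^m/\mu_j+O(\varepsilon^2|y|^m),\qquad 1/\Phi_r'(y)=1-mry^{m-1}/\mu_j+O(\varepsilon^2|y|^{m-1}).$$
Substitute these and $D_t=\theta t(1+O(\varepsilon))$ in (6). The result is
$$Z_t=\theta t+\frac{\theta^m}{\mu_j}\Big(t^mB_t-\int_0^tms^{m-1}B_s\,ds\Big)+O(\varepsilon^2|t|^m),$$
which is (11).

For (d), base (6) at $t_k$. Then $D_{t_{k+1}}=Z_{t_k}+\theta\Delta+O(\Delta\varepsilon_0)$, and $\Phi_r(y)=y+r\sigma(y)+O(r^2|\sigma(y)|)$. This gives the claim for $Z$. The two increments in (d) differ by $O(|Z_{t_{k+1}}-Z_{t_k}|^2)$, which is absorbed in the remainder. ∎

### 1.4 Position of the crossings within the grid

Call the fractional part $U_j$ of $\tau_j/\Delta$ the *phase* of the $j$th crossing. The next lemma shows that the phases are nearly independent and uniform.

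**Lemma 3.** *On an extended probability space there are a process $\tilde B$ and random variables $U_j^*\in[0,1)$ with the following properties.*

(i) *The total variation distance between the laws of $\tilde B$ and $B$ tends to zero, and $\sup_{t\le T+1}|\tilde B_t-B_t|=o(T^H)$.*

(ii) *With probability tending to one, the crossings up to time $T+\ell$ of the solution driven by $\tilde B$ have phases $U_j^*$.*

(iii) *The conditional density of $U_j^*$ given $B,U_1^*,\dots,U_{j-1}^*$ is $1+O(\Delta^\eta)$, uniformly.*

*Proof.* Put $\lambda=\ell/20$. Let $\zeta_i$ be uniform on $[0,1]$, independent of each other and of $B$. Define
$$\zeta=\sum_{0\le i\lambda\le T+1}\zeta_i1_{[i\lambda,(i+1)\lambda)},\qquad \tilde B=B+\Delta^H\int_0^\cdot\zeta.$$
By (4) and (C), $\|\Delta^H\zeta\|_*^2\le C\Delta^{2H}T\ell^{1-2H}\to0$. Also $\Delta^HT^{1-H}\to0$. Now (i) follows from the Cameron–Martin theorem.

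If $N_{T+1}(B)\le1$, then $\tilde B\in\Omega_n$ for every value of $\zeta$. In the rest of the proof, $Z$ is driven by $\tilde B$. Let $i_j$ be the first $i$ with $Z_{i\lambda}\ge z_j-3\theta\lambda$. Set $U_j^*=U_j$ if $N_{T+1}(B)\le1$ and $i_j\lambda\le T+\ell$. Otherwise let $U_j^*$ be a new independent uniform variable. Then (ii) holds, and (iii) needs proof only in the first case.

The event $\{i_j=i\}$ is determined by $B,\zeta_0,\dots,\zeta_{i-1}$, and on this event so are the earlier phases. Freeze $B$ and all the coefficients of $\zeta$ except $\zeta_i$. By Lemma 2, $\tau_j-i\lambda\in[1.9\lambda,3.1\lambda]$. Moreover, for $s\in[i\lambda,(i+1)\lambda]$,
$$Z_s-z_j=\big(Z_{i\lambda}-z_j+\theta(s-i\lambda)\big)(1+O(\Delta^\eta)),$$
and the first factor is negative and of exact order $\ell$.

By (7) and (8), $\partial\tau_j/\partial\zeta_i=\beta(1+O(\Delta^\eta))$, where $\beta$ does not depend on $\zeta_i$ and $|\beta|\ge c\Delta^H\ell^{m+1}\ge\Delta^{1-\eta}$. So $\tau_j/\Delta$ ranges over an interval of length at least $\Delta^{-\eta}/2$. On this interval its density is constant up to a factor $1+O(\Delta^\eta)$. Reducing modulo one proves (iii). ∎

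For a continuous $1$-periodic function $F$, put
$$\langle F\rangle_n=\frac1T\sum_{j\le\nu_T}\mu_j^2F(U_j).$$
If $T$ is fixed, define $\langle F\rangle$ by the same formula, with the phases replaced by independent uniform variables that are independent of $B$. If $T\to\infty$, put
$$\langle F\rangle=v(\theta)\sum_{j\le p}\mu_j^2\int_0^1F(u)\,du.$$

**Corollary 1.** *We have $\langle F\rangle_n\to\langle F\rangle$ in law, and $\mathsf E\langle F\rangle_n\to\mathsf E\langle F\rangle$.*

*Proof.* For the convergence in law we may drive the equation by $\tilde B$. Suppose $T$ is fixed. By Lemma 1(i), with probability tending to one the number of crossings equals that for $(\theta,B)$, and Lemma 3(iii) applies.

Suppose $T\to\infty$. Up to $O(\Delta^\eta)$, the variables $\mu_j^2(F(U_j^*)-\int_0^1F)$ are bounded martingale differences. Doob's inequality and Lemma 1(ii) give the claim. In both cases, Lemma 1(ii) also gives uniform integrability. ∎

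### 1.5 Information carried by one crossing

By (11), the increments near a crossing with phase $u$ approximately follow a Gaussian location model. Its errors are proportional to $\int_k^{k+1}(s-u)^m\,dB_s$, $k\in\mathbb Z$. The Fisher information of this model is
$$I(u)=\sup\Big\{2\sum_kw_k-\Big\|\sum_kw_k(\cdot-u)^m1_{[k,k+1)}\Big\|_H^2\Big\}, \tag{12}$$
where the supremum is over finitely supported real sequences. Equivalently, $I(u)$ is the supremum of $(\sum w_k)^2$ divided by the squared norm. Clearly $I$ is positive and $1$-periodic. We need to approximate it from below and from above.

For the approximation from below, fix an integer $Q\ge0$ such that
$$\rho:=H(Q+1-H)/(Q+2)>\gamma/2.$$
For a Lipschitz function $w$ with compact support, put
$$f_u(s)=(s-u)^mw(\lfloor s\rfloor-u),\qquad F_w(u)=\sum_kw(k-u),\qquad V_w(u)=\|f_u\|_H^2.$$
The functions $F_w$ and $V_w$ are continuous and $1$-periodic. We call $w$ a *kernel* if $F_w>0$ and $\int s^qf_u(s)\,ds=0$ for all $u$ and all integers $0\le q<Q$.

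For the approximation from above, put $\Lambda_k^ug=\int_k^{k+1}(s-u)^mg(s)\,ds$. Consider the functions that are supported on $[k,k+1)$, are constant on each half of it, and satisfy $\Lambda_k^ug=1$. Let $e_k^u$ be the one of least $L^2$ norm. It is continuous in $u$, and $|e_k^u|\le C(1+|k-u|)^{-m}$. For compactly supported $\psi\in\mathcal K$, set
$$\Pi_u\psi=\psi+\sum_k(1-\Lambda_k^u\psi)\,e_k^u.$$
By (4), this function belongs to $\mathcal K$ and depends continuously on $u$.

**Lemma 4.** *The function $I$ is finite and continuous. For every $\delta>0$ there exist:*

(i) *a kernel $w$ with $|F_w-I|+|V_w-I|\le\delta$;*

(ii) *step functions $\psi_u$, $u\in\mathbb R$, on a common grid $M^{-1}\mathbb Z$ with $M$ even, which are smooth in $u$, are supported in $[u-C,u+C]$, and satisfy*
$$\psi_{u+1}(s+1)=\psi_u(s),\qquad\|\Pi_u\psi_u\|_*^2\le I(u)+\delta.$$

*Proof.* Suppose $\Lambda_k^ug=1$ for all $k$, and let $f$ be the function under the norm in (12). Then $\sum w_k=\int fg\le\|f\|_H\|g\|_*$. Hence $I(u)\le\|\Pi_u\psi\|_*^2<\infty$ for every $\psi$.

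Conversely, the linear functional $f\mapsto\sum w_k$ has norm $I(u)^{1/2}$. By duality there is $g\in\mathcal K$ with $\|g\|_*^2=I(u)$ and $\Lambda_k^ug=1$ for all $k$. As the integer $R$ tends to infinity,
$$\Pi_u(g1_{[-R,R)})=g1_{[-R,R)}+\sum_{k\notin[-R,R)}e_k^u\to g\quad\text{in }\mathcal K.$$
Mollifying and then discretizing, we approximate $g1_{[-R,R)}$ in $\mathcal K$ by dyadic step functions with a common compact support. So $I(u)=\inf\|\Pi_u\psi\|_*^2$, the infimum being over compactly supported dyadic step functions. Thus $I$ is both a supremum and an infimum of continuous functions, and is continuous.

A nearly optimal $\psi$ or $(w_k)$ at one point remains nearly optimal in a neighborhood of it. Cover $[0,1]$ by finitely many such neighborhoods, with choices $\psi^i$ and $(w_k^i)$. Take smooth $\phi_i\ge0$ supported in them, with $\sum_{i}\sum_{l\in\mathbb Z}\phi_i(u-l)=1$. Put
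$$\psi_u=\sum_{i,l}\phi_i(u-l)\,\psi^i(\cdot-l),\qquad w(y)=\sum_{i,l}\phi_i(l-y)\,w_l^i.$$
By convexity, (ii) holds, and $V_w-2F_w+I$ is uniformly as small as we wish. Since $F_w^2\le IV_w$, we have $(F_w-I)^2/I\le V_w-2F_w+I$. So $F_w$ and $V_w$ are uniformly close to $I$.

It remains to impose the moment conditions. With $\pi_q(y)=\int_y^{y+1}s^{m+q}ds$, they read
$$\sum_kw(y+k)\pi_q(y+k)=0,\qquad 0\le q<Q.$$
Choose $\varphi_i\in C_c^\infty(1,2)$ with $\int\varphi_i(y)y^{m+q}dy=1_{i=q}$ for $0\le i,q<Q$. Subtract $\sum_i\lambda_i(y)\varphi_i(y/R)$ from $w$, where the $\lambda_i$ are $1$-periodic. The conditions become a linear system for the $\lambda_i(y)$. After division of the $q$th equation by $R^{m+q+1}$, its matrix tends to the identity uniformly in $y\in[0,1]$.

Hence for large $R$ there is a smooth solution with $\lambda_i=O(R^{-m-1})$. The correction changes $F_w$ by $O(R^{-m})$. It changes $f_u$ by $O(1/R)$ on an interval of length $O(R)$, that is, by $O(R^{H-1})$ in the norm $\|\cdot\|_H$. This proves (i). ∎

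## 2 Drift parameter estimation

Below, $\mathcal N$ is a standard normal variable and $\mathcal C$ is a standard Cauchy variable. They are independent of each other and of everything else.

### 2.1 The estimator with weights $1/b$

**Theorem 1.** *Let $m=1$ and $T\to\infty$. Then $\hat\theta_n\to\theta$ in probability. If, in addition, $\gamma(1-H)<2H-1$, then*
$$T^{1-H}(\hat\theta_n-\theta)\xrightarrow{d}\frac{\theta\,\mathcal N}{v(\theta)\Big(\mathrm{p.v.}\oint\frac{dx}{b(x)}+\pi\,\mathcal C\sum_{j\le p}|\mu_j|\Big)},$$
*where the principal value integral is taken over one period.*

For the design of [10], the additional condition means $H>2/3$.

*Proof.* By Lemma 3 we may drive the equation by $\tilde B$, and work on the event where $\tilde B\in\Omega_n$ and the phases are the $U_j^*$.

*Step 1: the phases.* Put $d_j=U_j^*\wedge(1-U_j^*)$. Since the densities are bounded,
$$\sum_{j\le\nu_T+1}1/d_j=O_{\mathsf P}(T\log T). \tag{13}$$
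If $U$ is uniform, then $\cot\pi U$ is standard Cauchy, and $\mathsf E|e^{is\cot(\pi U)/T}-1|=O(T^{-1}\log T)$. Therefore
$$\mathsf E\big[e^{is\mu_j\cot(\pi U_j^*)/T}\,\big|\,B,U_1^*,\dots,U^*_{j-1}\big]=e^{-|s\mu_j|/T}+O(\Delta^\eta T^{-1}\log T).$$
Successive conditioning gives
$$\Big(T^{-H}\tilde B_T,\ \frac1T\sum_{j\le pvT}\mu_j\cot\pi U_j^*\Big)\xrightarrow{d}\Big(\mathcal N,\ v\,\mathcal C\sum_{j\le p}|\mu_j|\Big). \tag{14}$$

Consider the indices with $|j-pvT|\le\delta T$. With probability $1-O(\sqrt\delta)$, all of them satisfy $1/d_j\le\sqrt\delta\,T$. After truncation at this level, the summands have conditional mean $O(\Delta^\eta\log T)$ and second moment $O(T)$. By Doob's inequality, their partial sums are uniformly $O_{\mathsf P}(\sqrt\delta\,T)$. Since $\delta$ is arbitrary, we may replace $pvT$ by $\nu_T$ in (14). We also get $1/d_j=o_{\mathsf P}(T)$ for $j=\nu_T,\nu_T+1$.

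*Step 2: the denominator.* Let $Y(y)=\mathrm{p.v.}\int_0^ydz/\sigma(z)$. Near $z_j$, this is $\mu_j\log|y-z_j|$ plus a smooth function. Define
$$\epsilon_k=\frac{\theta\Delta}{\sigma_k}+\tilde B_{t_{k+1}}-\tilde B_{t_k}-Y(Z_{t_{k+1}})+Y(Z_{t_k}).$$
Fix a large integer $R$, and attach to each crossing the group of indices $|k-\lfloor\tau_j/\Delta\rfloor|\le R$.

Outside the groups, Lemma 2(d) and Taylor's formula give $\epsilon_k=O(\varepsilon_0^2+\Delta^2/\sigma_k^2)$. By Lemma 2(b,c), these terms sum to
$$O\big(n\varepsilon_0^2+\nu_{T+1}/R+T\Delta\ell^{-2}\big)=O(\nu_{T+1}/R)+o(T).$$

Over a complete group, the increments of $\tilde B$ and $Y(Z)$ telescope to $O(1/R)+O_R(\varepsilon_0)$. By Lemma 2(b), the remaining terms sum to
$$\mu_j\sum_{|k|\le R}\frac{1+O_R(\varepsilon_0)}{k-U_j^*}=-\pi\mu_j\cot\pi U_j^*+O(1/R)+O_R(\varepsilon_0/d_j).$$
At most one group is cut by the endpoint $T$. It contributes $O_R(1/d_j)=o_{\mathsf P}(T)$. Summing, using (13) and then letting $R\to\infty$, we obtain
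$$\theta\Delta\sum_{k<n}\frac1{\sigma_k}=Y(Z_T)-\tilde B_T-\pi\sum_{j\le\nu_T}\mu_j\cot\pi U_j^*+o_{\mathsf P}(T).$$

Here $\tilde B_T=o_{\mathsf P}(T)$. By periodicity and Lemma 2,
$$Y(Z_T)=\frac{\nu_T}p\,\mathrm{p.v.}\oint\frac{dx}{b(x)}+O\big(|\log\Delta|+1/d_{\nu_T}+1/d_{\nu_T+1}\big).$$
So $\theta/T$ times the denominator of (2) converges in law to the denominator in the theorem, jointly with $T^{-H}\tilde B_T$. That limit is almost surely nonzero.

*Step 3: the numerator.* By Lemma 2(b,c) and (13), $\Delta\sum_k|\sigma_k|^{-1}=O_{\mathsf P}(T/\ell)$. By Lemma 2(d), the numerator of $\hat\theta_n-\theta$ is therefore
$$\tilde B_T+O\Big(n\varepsilon_0^2+\varepsilon_0\Delta\sum_k|\sigma_k|^{-1}\Big)=\tilde B_T+O_{\mathsf P}(T\Delta^{2H-1-2\eta}).$$
This is always $o_{\mathsf P}(T)$, which proves consistency. If $\gamma(1-H)<2H-1$ and $\eta$ is small, the remainder is $o_{\mathsf P}(T^H)$, and the limit law follows. ∎

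### 2.2 An estimator concentrated at the zeros

Let $\hat\tau_j$ be the first time at which the piecewise linear interpolation of the values $Z_{t_k}$ reaches $z_j$. For a kernel $w$, define
$$\omega_k=\sum_{j:\ \hat\tau_j\le T-\sqrt\Delta}\mu_j^2\,w(k-\hat\tau_j/\Delta),\qquad \tilde\theta_n=\frac{\sum_{k<n}\omega_k(Z_{t_{k+1}}-Z_{t_k})}{\Delta\sum_{k<n}\omega_k},$$
with any convention when the denominator vanishes. This estimator uses a bounded number of observations per crossing. Put
$$S_n(\theta)=T^{-1/2}\Delta^{-m-H}\sum_{k<n}\omega_k(Z_{t_{k+1}}-Z_{t_k}-\theta\Delta),\qquad A_n=\frac1T\sum_{k<n}\omega_k.$$
Then
$$r_n^{-1}(\tilde\theta_n-\theta)=S_n(\theta)/A_n,\qquad S_n(\theta+sr_n)=S_n(\theta)-sA_n. \tag{15}$$

**Lemma 5.** *There are Itô integrals $M_n$, with quadratic variations $[M_n]$, such that*
$$1_{\Omega_n}A_n-\langle F_w\rangle_n\xrightarrow{L^2}0,\qquad 1_{\Omega_n}S_n(\theta_n)-M_n\xrightarrow{L^2}0,\qquad [M_n]-\theta^{2m}\langle V_w\rangle_n\xrightarrow{L^1}0.$$

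*Proof.* On $\Omega_n$, Lemma 2(b) gives $|\hat\tau_j-\tau_j|\le C\Delta\varepsilon_0$. With (10), this proves the first claim.

Put $\xi(u)=\Delta^{-H}\int f_u(t/\Delta)\,dB_t$. Integration by parts on each cell shows that on $\Omega_n$ the function $\xi$ is Lipschitz, with constant $C\Delta^{-\eta}$, in the range $\ell\le u\Delta\le T+\ell$. By (11), each crossing used by the estimator contributes
$$\theta^m\mu_j\,\xi(\tau_j/\Delta)+O(\Delta^{H-2\eta}) \tag{16}$$
to $T^{1/2}S_n(\theta)$.

We now replace $\tau_j$ by a time known in advance. Let $K=\Delta^{-H/(Q+2)}$. Round the hitting time of $z_j-\theta K\Delta$ up to a multiple of $\Delta^2$, add $K\Delta$, and call the result $\tau_j'$. On $\Omega_n$, Lemma 2(b,c) gives
$$|\tau_j'-\tau_j|/\Delta\le CK\varepsilon(K\Delta)=C\Delta^{\rho-\eta}.$$
So $\tau_j$ can be replaced by $\tau_j'$ in (16), at a cost of $O(\Delta^{\rho-2\eta})$.

The Mandelbrot–Van Ness representation [4] provides a two-sided Wiener process $W$, to whose filtration $(B_t)_{t\ge0}$ is adapted, such that
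$$\xi(u)=\Delta^{-1/2}\int\kappa_u(s/\Delta)\,dW_s,\qquad\kappa_u(s)=c\int_s^\infty f_u(t)(t-s)^{H-3/2}dt,\qquad\int\kappa_u^2=V_w(u).$$
We have $\kappa_u(s)=0$ for $s>u+C$. The moment conditions give $|\kappa_u(s)|\le C(1+|u-s|)^{H-3/2-Q}$.

Let $\xi^0(u)$ be the part of the stochastic integral over $s>(u-K)\Delta$. The remainder $\xi(u)-\xi^0(u)$ is Gaussian, with standard deviation at most $CK^{H-1-Q}=C\Delta^\rho$. The times $\tau_j'\le T+1$ have only $O(T\Delta^{-2})$ possible values. So the maximum of the remainder over the corresponding $u$ is $O(\Delta^{\rho-\eta})$ in every $L^q$.

Define
$$M_n=\theta^mT^{-1/2}\sum_{j:\ \tau_j'\le T}\mu_j\,\xi^0(\tau_j'/\Delta).$$
Each $\tau_j'-K\Delta$ is a stopping time with countably many values. Hence $M_n$ is an Itô integral. The errors collected so far have $L^2$ norm $O(T^{1/2}\Delta^{\rho-2\eta})$, which tends to zero because $\rho>\gamma/2$.

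On $\Omega_n$, the sets of crossings used in $S_n$ and $M_n$ differ only on $E_n$, and only by the first index $j$ with $\tau_j'\ge T-\ell$. For this index, $\tau_j'-K\Delta$ is again a stopping time, so $\xi^0(\tau_j'/\Delta)$ is conditionally Gaussian with bounded variance. Its contribution is negligible by the Cauchy–Schwarz inequality and (10). This proves the second claim.

On $\Omega_n$, the intervals of integration in $M_n$ are disjoint. So there
$$[M_n]=\theta^{2m}T^{-1}\sum_{\tau'_j\le T}\mu_j^2\big(V_w(U_j)+o(1)\big).$$
Everywhere, $[M_n]\le C(1+\nu_T)^2$. The third claim now follows from (9) and (10). ∎

**Theorem 2.** *Let $w$ be any kernel.*

(i) *If $T$ is fixed, then $\tilde\theta_n-\theta=O_{\mathsf P}(\Delta^{m+H-1})$ on the event that $X$ crosses a zero of order $m$ before time $T$.*

(ii) *If $T\to\infty$, then $r_n^{-1}(\tilde\theta_n-\theta)\xrightarrow{d}\theta^m\langle V_w\rangle^{1/2}\langle F_w\rangle^{-1}\mathcal N$.*

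*Proof.* We use (15), Lemma 5 and Corollary 1. The sequence $S_n(\theta)$ is tight. On the event in (i), $\langle F_w\rangle_n$ is bounded away from zero, and (i) follows. In (ii), both $A_n$ and $[M_n]$ converge in probability to constants, so the central limit theorem for continuous martingales applies. ∎

### 2.3 Optimality of the rate and of the constant

To bound the information from above, we reproduce the effect of a change of $\theta$ on the observations by a change of the noise.

Let $\mathbf Z^\theta=(Z_{t_k})_{k\le n}$. Put $\phi(x)=1\wedge(2-x)_+$ and $\chi=\phi(N_{T+1})$. The cutoff $\chi$ does not depend on $\theta$.

**Lemma 6.** *For every $\delta>0$ there are random variables $\mathcal D_n(\theta)$, vanishing outside $\Omega_n$, such that for large $n$ and all bounded Borel $f$,*
$$\mathsf E[\chi f(\mathbf Z^{\theta''})]-\mathsf E[\chi f(\mathbf Z^{\theta'})]=\int_{\theta'}^{\theta''}\mathsf E[f(\mathbf Z^\vartheta)\,\mathcal D_n(\vartheta)]\,d\vartheta, \tag{17}$$
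*where $\theta',\theta''$ range over a given compact subset of $(0,\infty)$. Moreover,*
$$\limsup_n r_n^2\,\mathsf E\,\mathcal D_n(\theta_n)^2\le\theta^{-2m}\,\mathsf E\langle I+\delta\rangle. \tag{18}$$

*Proof. Step 1: the direction.* On the $k$th cell $[t_k,t_{k+1})$, put
$$\Lambda_kg=\frac{\int_{t_k}^{t_{k+1}}J_s^{-1}\sigma(Z_s)g(s)\,ds}{\int_{t_k}^{t_{k+1}}J_s^{-1}ds},\qquad\Sigma_k=\sup_{[t_k,t_{k+1}]}|\sigma(Z)|.$$
By (7), if $\Lambda_kg=1$ for all $k<n$, then $\partial_g\mathbf Z=\partial_\theta\mathbf Z$.

Let $\alpha_k\in\mathbb R^2$ consist of the values of $\Lambda_k$ at the indicators of the two halves of the cell. We claim that $|\alpha_k|\asymp\Sigma_k$ on $\Omega_n$. If the cell is within $\ell/2$ of $\tau_j$, then $|\sigma(Z_t)|\asymp|t-\tau_j|^{m_j}$, and $\sigma(Z)$ keeps its sign on at least one half. On any other cell, $|\sigma(Z)|\ge c\ell^m$, while the oscillation of $Z$ is $O(\varepsilon_0)=o(\ell^m)$. This proves the claim. In the two cases we have, respectively,
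$$\Sigma_k\asymp(\Delta+|t_k-\tau_j|)^{m_j},\qquad\Sigma_k\ge c\ell^m. \tag{19}$$

Let $e_k$ be the function whose values on the two halves are the coordinates of $\alpha_k/|\alpha_k|^2$. Take $\psi_u$ from Lemma 4(ii), and put $u_{jk}=k-(Z_{t_k}-z_j)/(\theta\Delta)$. On the $k$th cell, $0\le k<n$, define
$$g_k^0(t)=(\theta\Delta)^{-m}\sum_j\mu_j\psi_{u_{jk}}(t/\Delta),\qquad g=g_k^0+(1-\Lambda_kg_k^0)\,e_k.$$
Set $g=0$ outside $[0,T)$.

Then $\Lambda_kg=1$, and $g$ is a step function of mesh $\Delta/M$. The function $g_k^0$ vanishes unless $t_k$ is within $C\Delta$ of a crossing of order $m$. Hence $|g_k^0|+|g|\le C/\Sigma_k$ on the $k$th cell.

*Step 2: integration by parts.* The values of $g$ on the $k$th cell depend only on the path of $B$ on $[0,t_{k+1}]$. Multiply them by $\phi(N_{t_{k+1}}-1)$ and call the result $\tilde g$. Where this factor is nonzero, the path stopped at $t_{k+1}$ belongs to $\Omega_n$, so Step 1 applies to it. Thus $\tilde g$ is defined everywhere and has bounded Lipschitz coefficients. It equals $g$ where $\chi>0$.

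Put
$$\mathcal D_n=\operatorname{div}(\chi\tilde g)=\chi\operatorname{div}\tilde g-\partial_{\tilde g}\chi.$$
For smooth compactly supported $f$, identity (17) follows from (5). Both sides are integrals of $f$ against finite signed measures, so it extends to bounded Borel $f$. The term $\partial_{\tilde g}\chi$ is bounded by a power of $1/\Delta$ and vanishes where $N_{T+1}<1$. By (9) it is negligible.

*Step 3: the trace term in (5).* Expand $\tilde g$ in the indicators of the subcells of length $\Delta/M$. A direction $\phi_i$ supported in one cell does not affect the values of $\tilde g$ on earlier cells. So only pairs of subcells of the same cell contribute.

Let $\partial$ be the derivative along a subcell of the $k$th cell. It does not affect $Z_{t_k}$ or $g_k^0$. By (7), $|\partial\sigma(Z_s)|\le C\Delta\Sigma_k$ on the cell. The direction has uniform norm at most $\Delta$, so (6) gives $|\partial(J_{t_k}/J_s)|\le C\Delta$. It follows that $|\partial g|\le C\Delta/\Sigma_k$ on the cell.

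On $\{N_{T+1}<1\}$, by (19), the trace term is therefore at most
$$C\Delta^2\sum_k\Sigma_k^{-2}\le C\Delta^{2-2m}(\nu_{T+1}+T).$$
After multiplication by $r_n^2$, its expectation is $O(\Delta^{2H})$. On the complementary event, both the trace term and $\|\tilde g\|_*^2$ are bounded by a power of $1/\Delta$. They are negligible by (9).

*Step 4: the norm.* Fix a large integer $R$ and work on $\Omega_n$. For $\tau_j\le T-\ell$ and $u=\tau_j/\Delta$, put
$$g^{(j)}(t)=\mu_j(\theta\Delta)^{-m}(\Pi_u\psi_u)(t/\Delta)$$
on the cells with $|k-\lfloor u\rfloor|\le R$, and $g^{(j)}=0$ elsewhere.

If $m_j=m$, Lemma 2 gives, uniformly on these cells,
$$u_{jk}=u+o(1),\qquad \mu_j(\theta\Delta)^{-m}\sigma(Z_t)=(t/\Delta-u)^m+o(1),\qquad J_t/J_{t_k}=1+o(1).$$
Hence $g-g^{(j)}=o(\Delta^{-m})$ there. On all remaining cells, use $|g|\le C/\Sigma_k$ and (19). This yields
$$\Big\|g-\sum_jg^{(j)}\Big\|_2^2\le C\Delta^{1-2m}\big((R^{-1}+o(1))(\nu_{T+1}+T)+1_{E_n}\big).$$
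By (4) and (10),
$$\limsup_nr_n^2\,\mathsf E\Big[1_{\Omega_n}\Big\|g-\sum_jg^{(j)}\Big\|_*^2\Big]\le C/R.$$

By scaling, Lemma 4(ii) and (4),
$$\|g^{(j)}\|_*^2\le\mu_j^2\theta^{-2m}\Delta^{2-2H-2m}\big(I(U_j)+\delta+CR^{-1/2}\big).$$
For $i\ne j$, the supports of $g^{(i)}$ and $g^{(j)}$ are at distance at least $\ell|i-j|$. By (3), their scalar product is $O_R\big(\Delta^{2-2m}(\ell|i-j|)^{-2H}\big)$. Since $2H>1$, these products contribute $O_R\big((\Delta/\ell)^{2H}\big)$ to $r_n^2\,\mathsf E[1_{\Omega_n}\|\sum_jg^{(j)}\|_*^2]$.

Now apply Corollary 1 and let $R\to\infty$. This proves (18). ∎

Let $\mathsf P_\theta^n$ be the law of the observations. Put
$$\Xi_n=\theta^{-2m}S_n(\theta),\qquad\Gamma_n=\theta^{-2m}A_n,\qquad\Gamma=\theta^{-2m}\langle I\rangle.$$

**Theorem 3.** *Assume (A)–(C). There is a sequence of kernels $w_n$, not depending on $\theta$, such that for all $\theta>0$ and $h\in\mathbb R$, under $\mathsf P_\theta^n$,*
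$$\log\frac{d\mathsf P^n_{\theta+hr_n}}{d\mathsf P^n_\theta}=h\,\Xi_n-\frac{h^2}2\,\Gamma_n+o_{\mathsf P}(1),\qquad(\Xi_n,\Gamma_n)\xrightarrow{d}(\Gamma^{1/2}\mathcal N,\Gamma).$$
*The corresponding estimator satisfies $r_n^{-1}(\tilde\theta_n-\theta)=\Xi_n/\Gamma_n$ whenever $\Gamma_n\neq0$.*

*If $T\to\infty$, the model is locally asymptotically normal, with*
$$\Gamma=\theta^{-2m}v(\theta)\sum_{j\le p}\mu_j^2\int_0^1I(u)\,du>0.$$
*If $T$ is fixed, then*
$$\Gamma=\theta^{-2m}T^{-1}\sum_{j\le\nu_T}\mu_j^2I(U_j'),$$
*where the $U_j'$ are independent, uniform on $[0,1]$ and independent of $B$. In this case $\Gamma>0$ exactly when a zero of order $m$ is crossed.*

*Proof.* Take the kernels of Lemma 4(i) with $\delta=1/i$. For each of them, Lemma 5 holds locally uniformly in $\theta$. So if $i=i_n\to\infty$ slowly enough, it holds for the resulting sequence $w_n$ with both $F_w$ and $V_w$ replaced by $I$. We may also assume that $S_n$ and $A_n$ are bounded on $\Omega_n$ by a fixed power of $1/\Delta$. By (9), the factors $1_{\Omega_n}$ and $\chi$ are then interchangeable in that lemma.

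Let $h>0$; the other sign is treated in the same way. For $s\in[0,h]$, put $\theta_s=\theta+sr_n$ and
$$\Xi_n^s=\Xi_n-s\Gamma_n=\theta^{-2m}S_n(\theta_s).$$
Write $\mathsf E_s$ when the statistics are computed from $\mathbf Z^{\theta_s}$. By Lemma 5 and Corollary 1, uniformly in $s$,
$$\mathsf E_s[\chi\,\Xi_n^s]\to0,\qquad\mathsf E_s[1_{\Omega_n}(\Xi_n^s)^2]\to\mathsf E\Gamma,\qquad\mathsf E_s[\chi\,\Gamma_n]\to\mathsf E\Gamma. \tag{20}$$

Let $s\mapsto f_s$ be a $C^1$ curve of bounded Borel functions. By (17) and the product rule,
$$\mathsf E_h[\chi f_h]-\mathsf E_0[\chi f_0]=\int_0^h\mathsf E_s\big[r_n\mathcal D_n(\theta_s)f_s+\chi\,\partial_sf_s\big]\,ds. \tag{21}$$
Take $f_s=\Xi_n^s$, which is allowed because it is bounded on $\Omega_n$. With (20), we get
$$\int_0^h\mathsf E_s[r_n\mathcal D_n(\theta_s)\,\Xi_n^s]\,ds\to h\,\mathsf E\Gamma.$$
Expand the square below and use (18) and (20). The terms $\mathsf E\Gamma$ cancel, leaving
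$$\limsup_n\int_0^h\mathsf E_s\big(r_n\mathcal D_n(\theta_s)-1_{\Omega_n}\Xi_n^s\big)^2ds\le h\,\delta\,\theta^{-2m}\,\mathsf E\langle1\rangle. \tag{22}$$

Put $L_s=\exp(s\Xi_n-s^2\Gamma_n/2)$. Let $f$ be a function of the observations such that $|f|\le1$ and $f=0$ unless $|\Xi_n|+|\Gamma_n|\le R$. Applying (21) to $f_s=fL_h/L_s$ gives
$$\big|\mathsf E_h[\chi f]-\mathsf E_0[\chi fL_h]\big|\le C_{R,h}\int_0^h\mathsf E_s\big|r_n\mathcal D_n(\theta_s)-\chi\,\Xi_n^s\big|\,ds.$$
The left-hand side does not depend on $\delta$. So (22) and (9) imply
$$\sup_f\big|\mathsf E_hf-\mathsf E_0[fL_h]\big|\to0. \tag{23}$$
The pair $(\Xi_n,\Gamma_n)$ is tight under both $\mathsf P_\theta^n$ and $\mathsf P^n_{\theta_h}$. Hence (23) proves the expansion of the likelihood ratio.

Finally, let $(\Xi,\Gamma')$ be a limit point in law of $(\Xi_n,\Gamma_n)$ under $\mathsf P_\theta^n$. By Corollary 1, $\Gamma_n$ converges in law to $\Gamma$ under both measures. Take a bounded continuous $\varphi\ge0$. Apply (23) to $\varphi(\Gamma_n)$ times a continuous cutoff of $(\Xi_n,\Gamma_n)$, and then let the cutoff increase to one. We obtain
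$$\mathsf E\big[\varphi(\Gamma')\,e^{h\Xi-h^2\Gamma'/2}\big]=\mathsf E\varphi(\Gamma')\quad\text{for all }h.$$
Thus, given $\Gamma'$, the variable $\Xi$ is centered normal with variance $\Gamma'$. The identity for $\tilde\theta_n$ is (15). ∎

**Remark.** By Theorem 3, the local experiments converge to the experiment of observing $(\Gamma,\ h\Gamma+\Gamma^{1/2}\mathcal N)$. Let $l$ be a bounded, continuous, even loss function that is nondecreasing on $[0,\infty)$. For any estimators $\theta_n^*$, the Hájek–Le Cam theorem [8] gives
$$\lim_{R\to\infty}\liminf_n\sup_{|h|\le R}\mathsf E_{\theta+hr_n}\,l\big(r_n^{-1}(\theta_n^*-\theta)-h\big)\ge\mathsf E\,l(\Gamma^{-1/2}\mathcal N),$$
where the loss is read as $\sup l$ on $\{\Gamma=0\}$. The estimator of Theorem 3 has the limit law $\Gamma^{-1/2}\mathcal N$ on $\{\Gamma>0\}$, so it is asymptotically efficient.

## 3 Example

When the zeros are simple, the dependence of the information on the phase has the same form for every $H$. It is a multiple of a Poisson kernel.

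**Proposition 1.** *If $m=1$, there are constants $\alpha_H>|\beta_H|$ such that*
$$I(u)=\frac1{\alpha_H+\beta_H\cos2\pi u}.$$
*Consequently, $\int_0^1I(u)\,du=\sqrt{I(0)\,I(1/2)}$.*

*Proof.* By (12), $1/I(u)$ is the infimum of the squared norm there, subject to $\sum w_k=1$. Allowing complex $w_k$ does not change it, since taking real parts does not increase the norm.

Put $\varphi(\xi)=\sum_kw_ke^{-i\xi(k+1/2-u)}$ and $G(\xi)=2\sin(\xi/2)/\xi$. Then $\varphi(0)=1$ and $\varphi(\xi+2\pi)=-e^{2\pi iu}\varphi(\xi)$. By (3), the squared norm equals
$$\mathcal E(\varphi)=c_H\sum_{l\in\mathbb Z}\int_0^{2\pi}\Big|\frac d{d\xi}\big(\varphi(\xi)\,G(\xi+2\pi l)\big)\Big|^2|\xi+2\pi l|^{1-2H}d\xi.$$
This is a nonnegative Hermitian form on $C^1[0,2\pi]$. Its coefficients are real, integrable and independent of $u$.

Let $\varphi\in C^1[0,2\pi]$ satisfy $\varphi(2\pi)=-e^{2\pi iu}\varphi(0)$. Then $\varphi(\xi)e^{i\xi(1/2-u)}$ extends to a periodic Lipschitz function. Its Fejér means converge uniformly, and their derivatives converge boundedly almost everywhere. Hence $1/I(u)=q(1,-e^{2\pi iu})$, where
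$$q(x,y)=\inf\{\mathcal E(\varphi):\ \varphi(0)=x,\ \varphi(2\pi)=y\}.$$
As a quotient of $\mathcal E$, this is a Hermitian form on $\mathbb C^2$, and its coefficients are real. So $1/I(u)=q_{11}+q_{22}-2q_{12}\cos2\pi u$. By Lemma 4, this is positive for every $u$. ∎

Now take the last experiment of [10]: $a(x)=2\cos x+3$, $b(x)=2\sin x+1$ and $T\sim1/\Delta$, with $b(X_0)\ne0$. There are two simple zeros per period, with $\mu_j=\pm1/\sqrt3$. The substitution $t=\tan(x/2)$ shows that $\mathrm{p.v.}\oint dx/b=0$.

For $H>2/3$, Theorem 1 gives
$$T^{1-H}(\hat\theta_n-\theta)\xrightarrow{d}\frac{\sqrt3\,\theta}{2\pi v(\theta)}\cdot\frac{\mathcal N}{\mathcal C}.$$
For $H\le2/3$ it gives consistency, and we have not determined the limit law. For every $H>1/2$, Theorem 3 and Proposition 1 give
$$T^{H+1/2}(\tilde\theta_n-\theta)\xrightarrow{d}\Bigg(\frac{3\theta^2}{2v(\theta)\sqrt{I(0)I(1/2)}}\Bigg)^{1/2}\mathcal N.$$

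The experiment in [10] uses $H=0.7$. The ten absolute errors of (2) reported there range from about $0.01$ to $0.88$, which agrees qualitatively with the heavy-tailed limit. For this value of $H$, the error of (2) has order $T^{-0.3}$, whereas the optimal order for the same observations is $T^{-1.2}$.

## References

1. Alonso-Martin, P.R., Boedihardjo, H., Papavasiliou, A.: Statistical inference for fractional diffusions. arXiv:2604.03722 (2026)
2. Clément, E., Delattre, S., Gloter, A.: Asymptotic lower bounds in estimating jumps. Bernoulli 20 (2014)
3. Doss, H.: Liens entre équations différentielles stochastiques et ordinaires. Ann. Inst. H. Poincaré B 13 (1977)
4. Mandelbrot, B.B., Van Ness, J.W.: Fractional Brownian motions, fractional noises and applications. SIAM Rev. 10 (1968)
5. Gobet, E.: Local asymptotic mixed normality property for elliptic diffusion: a Malliavin calculus approach. Bernoulli 7 (2001)
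6. Haress, E.M., Richard, A.: Estimation of several parameters in discretely-observed stochastic differential equations with additive fractional noise. arXiv:2306.16272
7. Kleptsyna, M.L., Le Breton, A.: Statistical analysis of the fractional Ornstein–Uhlenbeck type process. Stat. Inference Stoch. Process. 5 (2002)
8. Le Cam, L.: Asymptotic Methods in Statistical Decision Theory. Springer (1986)
9. Liu, Y., Nualart, E., Tindel, S.: LAN property for stochastic differential equations with additive fractional noise and continuous time observation. arXiv:1509.00003
10. Mishura, Yu., Ral'chenko, K., Seleznev, O., Shevchenko, G.: Asymptotic properties of drift parameter estimator based on discrete observations of stochastic differential equation driven by fractional Brownian motion. arXiv:1309.6596
11. Neuenkirch, A., Tindel, S.: A least square-type procedure for parameter estimation in stochastic differential equations with additive fractional noise. arXiv:1111.1816
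12. Nualart, D.: The Malliavin Calculus and Related Topics, 2nd edn. Springer (2006)
13. Overbeck, L.: Estimation for continuous branching processes. Scand. J. Statist. 25 (1998)
14. Panloup, F., Tindel, S., Varvenne, M.: A general drift estimation procedure for stochastic differential equations with additive fractional noise. arXiv:1903.10769
15. Tudor, C.A., Viens, F.G.: Statistical aspects of the fractional stochastic calculus. Ann. Statist. 35 (2007)
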